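\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\Ex{\E^x}
\def\R{{\mathbb R}}
\def\L{{\mathbb L}}
\def\I{{\mathcal I}}
\def\Q{{\mathcal Q}}
\def\e{\varepsilon}
\def\k{\kappa}
\def\r{\rho}
\def\s{\sigma}
\def\t{\tau}

\begin{document}

\begin{center}
\Large\bf
Diffusions on an Orthant with Absorbing Faces for Which Every Perpetual Basket Put Has an Optimal Linear Threshold
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider optimal stopping with a constant discount rate $\r>0$ and payoff $1-w\cdot x$ for a non-explosive diffusion on $[0,\infty)^d$, $d\ge2$. The coefficients are continuous, zero is absorbing for each coordinate, and the noise in the positive coordinates is non-degenerate. We find all such diffusions for which, for every $w\ge0$, the first entry into some half-space $\{n\cdot x\le1\}$, $n\ge 0$, is optimal from all initial points. They are the processes
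$dX^i=\r X^i dt+\s_0X^i dW^0+\s_i\sqrt{X^i}\,dW^i$
and one exceptional two-parameter family in dimension two. For all of them we give the threshold and the value function explicitly. In particular, we solve in closed form the perpetual American basket put on any number of independent square-root assets without dividends, with arbitrary volatilities and non-negative weights.
\end{abstract}

{\bf 1. Introduction.} \quad Let $d\ge2$ and $\I=[0,\infty)^d$. Let $X_t$, $t\ge0$, be a non-explosive continuous strong Markov process in $\I$ which, for every initial point $x\in\I$, satisfies
$$
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x .
$$
Here $W$ is a vector of independent Wiener processes, and $a$, $b$ are continuous on $\I$. Put $S=bb^{\top}$. The generator of $X$ is
$$
\L f=\sum_i a_i\,\partial_i f+\frac12\sum_{i,j}S_{ij}\,\partial_i\partial_j f .
$$
Two assumptions are in force throughout.
\begin{itemize}
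\item[(A1)] If $x_i=0$, then $X^i_t=0$ for all $t$ almost surely. In particular, $a_i(x)=S_{ij}(x)=0$ when $x_i=0$.
\item[(A2)] For $x\ne0$, the submatrix of $S(x)$ formed by the indices with $x_i>0$ is positive definite.
\end{itemize}
Thus the coordinates are prices which, once equal to zero, do not recover. Non-degenerate correlated geometric Brownian motions are an example. The drifts, volatilities and correlations may depend on the whole state, and no smoothness is assumed.

Fix a discount rate $\r>0$. For a vector of weights $w\in\I\setminus\{0\}$ consider the problem
\begin{equation}\label{problem}
U_w(x)=\sup_\t\ \Ex\,(1-w\cdot X_\t)\,e^{-\r\t},
\end{equation}
where $\t$ runs over all stopping times of $X$ and the reward is zero on $\{\t=\infty\}$. A negative reward can be avoided by never stopping, so $U_w$ is also the value of the perpetual American put on the basket $w\cdot X$ with unit strike. In real options terms, (\ref{problem}) asks when to pay a cost made of $d$ random components for a project of unit value.

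For $n\in\I$ we call
$$
\t_n=\inf\{t\ge0:\ n\cdot X_t\le1\}
$$
a \emph{linear threshold stopping time}. The vector $n$ need not be proportional to $w$. We determine all processes with the following property.
\begin{itemize}
\item[(T)] For every $w\in\I\setminus\{0\}$ there is $n\in\I$ such that $\t_n$ is optimal in (\ref{problem}) for all $x\in\I$.
\end{itemize}
We also solve (\ref{problem}) explicitly for each of these processes.\\

{\bf 2. Background.} \quad For a one-dimensional diffusion, Arkin and Slastnikov \cite{AS} gave necessary and sufficient conditions for a threshold stopping time to be optimal from every initial point, and specialized them to the linear payoff of real options theory. Property (T) poses the corresponding question for several factors.

With several factors the question has been studied mainly for geometric Brownian motions. McDonald and Siegel \cite{MS} treated one cost component. For a sum of components, Olsen and Stensland \cite{OS} proposed a linear threshold, and Hu and {\O}ksendal \cite{HO} proved its optimality under conditions on the parameters. Christensen and Irle \cite{CI} and Nishide and Rogers \cite{NR} then found that this solution is valid only in degenerate cases. Christensen and Salminen \cite{CS} characterized the true boundary by a nonlinear integral equation, and attributed the lack of a simple solution to the additive form of the payoff. Integral equations for other multidimensional problems are developed in \cite{CCMS}. Explicit solutions in several dimensions usually rest on a reduction to one dimension (see the discussion in \cite{CCMS}) or on the optimality of a myopic rule \cite{CI2}.

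These works leave open whether the linear threshold is correct for other price dynamics, and for which. We show that it is correct for the square-root processes of Cox and Ross \cite{CR} without dividends, possibly with a common lognormal factor. Under (A1)--(A2) there is only one further family with property (T), and it exists only for $d=2$. The put on a single square-root asset is known; see, e.g., \cite{XK}. To our knowledge, neither the solution for a general basket nor the classification has appeared before.

Two classical ideas are used. Our formula for the value function is a discounted relative of the formula for the Newtonian potential of a homogeneous ellipsoid \cite{K}. That formula is the reason why ellipsoids occur as contact sets of quadratic obstacles; see \cite{DF}. The proof of necessity begins with an envelope argument (cf.\ \cite{MiS}), in which the payoff is varied in a direction that vanishes on the stopping boundary.

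Section 3 reduces property (T) to a functional equation for the coefficients. Section 4 contains the classification and the explicit solutions. Section 5 gives examples.\\

{\bf 3. Linear threshold stopping times.} \quad Let $e_i$ be the $i$-th unit vector. Started at $ye_i$, the process stays on the $i$-th axis and is a one-dimensional diffusion there. Let $\varphi_i\in C^2(0,\infty)$ be its decreasing fundamental solution \cite[Chapter 2]{BS}. It is positive and solves
$$
\tfrac12S_{ii}(ye_i)\varphi_i''(y)+a_i(ye_i)\varphi_i'(y)=\r\varphi_i(y),
$$
and the expected discount factor at the first passage from $y$ to $p\le y$ is $\varphi_i(y)/\varphi_i(p)$. We have $\varphi_i'<0$, since a zero of $\varphi_i'$ would be a strict local minimum of $\varphi_i$. For $u>0$ define
$$
c_i(u)=\frac{-\varphi_i'(p)}{\varphi_i(p)-p\,\varphi_i'(p)},\qquad p=1/u .
$$
This is the weight for which smooth pasting on the axis holds at the level $1/u$. Clearly $c_i\in C^1(0,\infty)$ and $0<c_i(u)<u$. On the open set $J_i=\{u>0:\ c_i'(u)>0\}$ define a positive continuous function $\k_i$ by
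\begin{equation}\label{ode}
\k_i(u)\,c_i'(u)=u-c_i(u).
\end{equation}
Put $c_i(0)=\k_i(0)=0$, and write $c(n)$, $\k(n)$ for the vectors with entries $c_i(n_i)$, $\k_i(n_i)$. Finally, let
$$
q(x)=\r x-a(x)
$$
be the vector of dividend flows.
\medskip

{\sc Theorem 1.} {\it

\emph{i)} Suppose that (T) holds. Then every $c_i$ is nondecreasing and unbounded, and
\begin{equation}\label{main}
\tfrac12\,n^{\top}S(x)\,n=\bigl(\k(n)\cdot x\bigr)\bigl(\r-q(x)\cdot c(n)\bigr)
\end{equation}
whenever $x\in\I$, $n_i\in J_i\cup\{0\}$ for all $i$, and $n\cdot x=1$.

\emph{ii)} In the other direction, let $\k_1,\dots,\k_d$ be any continuous functions on $[0,\infty)$ which are positive on $(0,\infty)$ and are $O(u)$ as $u\to0$. For $n\in\I$ let $n(s)$ solve
\begin{equation}\label{flow}
\dot n_i(s)=-\k_i(n_i(s)),\qquad n(0)=n,
\end{equation}
and now define $c_i(n_i)=\int_0^\infty e^{-s}n_i(s)\,ds$. Suppose that $q_i\le0$ for all $i$, and that (\ref{main}) holds for all $n,x\in\I$ with $n\cdot x=1$. Then, for $n\ne0$ and $w=c(n)$, the time $\t_n$ is optimal for all $x\in\I$, and
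\begin{equation}\label{value}
U_w(x)=\int_0^\infty e^{-s}\bigl(1-n(s)\cdot x\bigr)^+ds .
\end{equation}
The stopping set $\{U_w(x)=1-w\cdot x\}$ equals $\{x\in\I:\ n\cdot x\le1\}$.
}
\medskip

{\it Proof.} \ We begin with a computation used in both parts. Let $n(s)$ solve (\ref{flow}), with zero coordinates kept at zero, and suppose that (\ref{ode}) holds. Put
$$
m_s(x)=1-n(s)\cdot x,\qquad g_s(x)=e^{-s}\bigl(1-c(n(s))\cdot x\bigr).
$$
Then
\begin{equation}\label{gs}
\partial_sg_s=-e^{-s}m_s,\qquad (\L-\r)g_s=-e^{-s}\bigl(\r-q\cdot c(n(s))\bigr).
\end{equation}
On $\I$ the derivative $\partial_sm_s(x)=\k(n(s))\cdot x$ is nonnegative, and it is positive where $m_s(x)=0$. Near such a point the equation $m_\lambda(x)=0$ defines a $C^1$ function $\lambda(x)$, with $\nabla\lambda=n/(\k\cdot x)$. Here and in the next two displays, $n$, $\k$ and $c$ are evaluated at $s=\lambda(x)$. Let $\Psi(x)=g_{\lambda(x)}(x)$. By (\ref{gs}),
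$$
\nabla\Psi=-e^{-\lambda}c,\qquad D^2\Psi=e^{-\lambda}\,\frac{nn^{\top}}{\k\cdot x}.
$$
So $\Psi$ is of class $C^2$, and
\begin{equation}\label{LPsi}
(\L-\r)\Psi(x)=e^{-\lambda}\left[\frac{n^{\top}S(x)n}{2\,\k\cdot x}-\bigl(\r-q(x)\cdot c\bigr)\right].
\end{equation}

i) {\it The thresholds.} Let $\t_n$ be optimal for $w$ from all initial points, and start the process on the $i$-th axis. If $w_i=0$, any delay is a loss, so $n_i=0$. If $\omega=w_i>0$, then $n_i>0$, because the payoff is negative far out on the axis.

In the second case we argue as in \cite[Theorem 1]{AS}. Stopping at a level $p\le y$ from the point $ye_i$ yields $h_\omega(p)\varphi_i(y)$, where $h_\omega(p)=(1-\omega p)/\varphi_i(p)$. Taking $y$ large shows that $1/n_i$ maximizes $h_\omega$. Taking $y\le1/n_i$ shows that $h_\omega$ is nondecreasing on $(0,1/n_i]$. Since $h_\omega'(p)$ has the sign of $c_i(1/p)-\omega$, we obtain
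\begin{equation}\label{axis}
c_i(n_i)=\omega,\qquad c_i\ge\omega\ \mbox{ on }[n_i,\infty).
\end{equation}
In particular, $c_i$ is unbounded.

For every $\omega>0$ choose such a number $n_i=\nu(\omega)$. By (\ref{axis}), $\nu$ is increasing, $\nu(0+)=0$ and $\nu(\omega)>\omega$. Given $u>0$, choose $\omega$ with $\nu(\omega-)\le u\le\nu(\omega+)$. Passing to the limit, we see that $1/\nu(\omega+)$ maximizes $h_\omega$ and that $c_i\ge\omega$ on $[\nu(\omega-),\infty)$. Hence $h_\omega$ is nondecreasing between $1/\nu(\omega+)$ and $1/u$, so $1/u$ is a maximizer too. Therefore $c_i(u)=\omega\le c_i(u')$ for all $u'\ge u$, and $c_i$ is nondecreasing.

It follows that a value taken by $c_i$ at a point of $J_i\cup\{0\}$ is taken nowhere else. By (T) and (\ref{axis}), $\t_n$ is thus optimal for $w=c(n)$ whenever $n\ne0$ and all $n_i\in J_i\cup\{0\}$.
\smallskip

{\it The identity.} Fix such an $n$ and a point $x^0\in\I$ with $n\cdot x^0=1$. Solve (\ref{flow}) for $|s|\le\e$, where $\e$ is so small that the nonzero coordinates stay in the sets $J_i$. The supremum
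$$
V_s(x)=\sup_\t\Ex g_s(X_\t)e^{-\r\t}
$$
is attained at $\t_{n(s)}$. On the set $H_s=\{y\in\I:\ m_s(y)=0\}$ the coordinates $y_i$ with $n_i>0$ are bounded. So (\ref{gs}) gives, with a constant $C$ independent of $s,t\in[-\e,\e]$ and $y\in H_s$,
$$
|g_t(y)-g_s(y)|=\left|\int_s^te^{-r}\bigl(n(s)-n(r)\bigr)\cdot y\,dr\right|\le C(t-s)^2 .
$$

Take $x\in\I$ near $x^0$ and $s,t\in[-\e,\lambda(x)]$. Then $m_s(x)\le0$, so $X_{\t_{n(s)}}\in H_s$ whenever $\t_{n(s)}$ is finite. Using $\t_{n(s)}$ for the payoff $g_t$, we get
$$
V_t(x)\ge V_s(x)-C(t-s)^2 .
$$
The roles of $s$ and $t$ can be exchanged, so $V_s(x)$ is constant for $s\in[-\e,\lambda(x)]$. At $s=\lambda(x)$ immediate stopping is optimal. Therefore $V_{-\e}=\Psi$ in a neighbourhood of $x^0$ in $\I$.

We have $m_{-\e}<0$ near $x^0$. Let $\zeta$ be the exit time from a small ball centred at $x^0$. The strong Markov property gives
$$
\Psi(x^0)=\E^{x^0}\Psi(X_{t\wedge\zeta})e^{-\r(t\wedge\zeta)} .
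$$
Apply It\^o's formula, divide by $t$ and let $t\downarrow0$. This gives $(\L-\r)\Psi(x^0)=0$, which is (\ref{main}) by (\ref{LPsi}).
\smallskip

ii) The solution $n(s)$ exists for all $s\ge0$ and for small negative $s$, and it decreases to zero. The relation $e^{-s}c_i(n_i(s))=\int_s^\infty e^{-r}n_i(r)\,dr$ shows that $c_i\in C^1(0,\infty)$ and that (\ref{ode}) holds. Also $g_t=\int_t^\infty e^{-s}m_s\,ds$. For $t\ge0$ let
$$
\Phi_t(x)=\int_t^\infty e^{-s}m_s(x)^+ds=
\begin{cases}
g_t(x),& m_t(x)\ge0,\\
\Psi(x),& m_t(x)\le0 .
\end{cases}
$$
Then $0\le\Phi_t\le1$. By (\ref{main}), (\ref{gs}), (\ref{LPsi}) and the sign of $q$, we have $(\L-\r)\Psi=0$ and $(\L-\r)g_t<0$.

To remove the jump of the second derivatives, put
$$
\Phi^\e=\frac1\e\int_0^\e\Phi_t\,dt=\int_0^\infty\min(s/\e,1)\,e^{-s}m_s^+\,ds .
$$
Differentiating the last integral twice shows that $\Phi^\e$ is of class $C^2$. Its Hessian is $\min(\lambda/\e,1)D^2\Psi$ on $\{m_0\le0\}$ and zero elsewhere. Thus its derivatives up to order two are the averages of those of $\Phi_t$ over $t\in[0,\e]$, and $(\L-\r)\Phi^\e\le0$.

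Hence $\Phi^\e(X_t)e^{-\r t}$ is a bounded nonnegative supermartingale. Since $|\Phi^\e-\Phi_0|\le\e$ and $\Phi_0\ge g_0=1-w\cdot x$, optional sampling gives $U_w\le\Phi_0$.

If $m_0(x)\ge0$, then $\t_n=0$ yields $\Phi_0(x)$. If $m_0(x)<0$, the process $\Psi(X_t)e^{-\r t}$ stopped at $\t_n$ is a bounded martingale, and $\Psi=g_0$ on $\{m_0=0\}$. So $\t_n$ yields $\Phi_0(x)$ again. Finally, $\Phi_0-g_0=\int_0^\infty e^{-s}m_s^-\,ds$ is positive exactly where $m_0<0$. \quad$\Box$\\

{\bf 4. Diffusions with optimal linear thresholds.} \quad We now find all solutions of (\ref{main}) that come from processes with property (T).
\medskip

{\sc Theorem 2.} {\it Under the assumptions of Section 1, property (T) holds if and only if the coefficients have one of the following two forms.

\emph{(I)} There are constants $\s_0,\s_1,\dots,\s_d\ge0$, at most one of them zero, such that
\begin{equation}\label{model1}
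a(x)=\r x,\qquad n^{\top}S(x)n=\s_0^2(n\cdot x)^2+\sum_{i=1}^d\s_i^2x_in_i^2\quad(n\in\R^d).
\end{equation}

\emph{(II)} $d=2$ and, possibly after exchanging the coordinates, there are constants $\eta>1$ and $\gamma>0$ such that, with $\Lambda=\r/(\eta-1+\eta\gamma x_1)$,
\begin{equation}\label{model2}
\begin{gathered}
a_1(x)=\bigl[\r+(1+\eta)(1+2\eta)\Lambda\bigr]x_1,\qquad
a_2(x)=\bigl[\r+(1+\eta)\Lambda\bigr]x_2,\\
n^{\top}S(x)n=2\eta^2\Lambda\bigl[(2n_1x_1+n_2x_2)^2+\gamma x_1(n\cdot x)^2\bigr]\quad(n\in\R^2).
\end{gathered}
\end{equation}
}

{\sc Theorem 3.} {\it In both models, for every $w\in\I\setminus\{0\}$, the stopping set in (\ref{problem}) is $\{x\in\I:\ n\cdot x\le1\}$ and $\t_n$ is optimal. The vector $n$ and the value function are as follows.

\emph{i)} In model (I), for each $i$ with $w_i>0$ let $p_i>0$ be the unique root of
\begin{equation}\label{roots}
\r\int_0^\infty\frac{e^{-\r t}}{p_i(t)}\,dt=w_i,\quad\mbox{where}\quad
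p_i(t)=p_ie^{\s_0^2t/2}+\frac{\s_i^2}2\int_0^te^{\s_0^2r/2}dr .
\end{equation}
Then $n_i=1/p_i$ for these $i$, $n_i=0$ for the others, and
\begin{equation}\label{value1}
U_w(x)=\r\int_0^\infty e^{-\r t}\Bigl(1-\sum_{i:\,w_i>0}\frac{x_i}{p_i(t)}\Bigr)^+dt .
\end{equation}

\emph{ii)} In model (II), let $z\ge0$ solve $\gamma\bigl(\frac z{1+\eta}+\frac{z^2}{1+2\eta}\bigr)=w_1$. Then $n_1=\gamma z(1+z)$, $n_2=(1+\eta)w_2$, and
$$
U_w(x)=\int_0^1\bigl(1-(\gamma zx_1+n_2x_2)\,t^\eta-\gamma z^2x_1t^{2\eta}\bigr)^+dt .
$$
}

{\bf Remark.} Both models exist and satisfy the assumptions of Section 1. Model (I) is
$$
dX^i=\r X^i\,dt+\s_0X^i\,dW^0+\s_i\sqrt{X^i}\,dW^i,\qquad i=1,\dots,d .
$$
Each equation involves only one unknown, and pathwise uniqueness follows by the Yamada--Watanabe argument \cite[Section 5.2]{KS}. Model (II) is
\begin{align*}
dX^1&=a_1(X)\,dt+\eta\sqrt{2\Lambda}\,X^1\bigl(2\,dW^1+\sqrt{\gamma X^1}\,dW^2\bigr),\\
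dX^2&=a_2(X)\,dt+\eta\sqrt{2\Lambda}\,X^2\bigl(dW^1+\sqrt{\gamma X^1}\,dW^2\bigr).
\end{align*}
The first equation is autonomous, with locally Lipschitz coefficients of linear growth. The second is linear in $X^2$, with bounded coefficients depending on $X^1$.
\medskip

From now on we write (\ref{main}) as $P=FG$, where
$$
P=\tfrac12n^{\top}S(x)n,\qquad F=\k(n)\cdot x,\qquad G=\r-q(x)\cdot c(n).
$$
By (A1)--(A2), $P>0$ whenever $n\cdot x=1$. In Theorem 1 we also have $F>0$, and hence $G>0$.
\medskip

{\it Proof of Theorem 3.} \ We apply Theorem 1(ii).

i) Take $\k_i(u)=(\s_i^2u^2+\s_0^2u)/(2\r)$. Since $q=0$, equation (\ref{main}) follows at once from (\ref{model1}). The solution of (\ref{flow}) is $n_i(\r t)=1/p_i(t)$. So (\ref{roots}) says that $c_i(n_i)=w_i$, and (\ref{value}) becomes (\ref{value1}). As $p_i$ runs from $0$ to $\infty$, the integral in (\ref{roots}) decreases continuously and strictly from $\infty$ to $0$. Hence the root exists and is unique.

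ii) Write $n=(u,v)$ and $u=\gamma z(1+z)$ with $z\ge0$. Take $\k_1(u)=\eta\gamma z(1+2z)$ and $\k_2(v)=\eta v$. The flow (\ref{flow}) multiplies $z$ and $v$ by $e^{-\eta s}$. Therefore $c_2(v)=v/(1+\eta)$ and
\begin{equation}\label{parabola}
\begin{gathered}
u=\gamma z(1+z),\qquad \k_1(u)=\eta(2u-\gamma z),\\
c_1(u)=\frac{\gamma z}{1+\eta}+\frac{\gamma z^2}{1+2\eta}
=\frac{(1+\eta)u+\eta\gamma z}{(1+\eta)(1+2\eta)} .
\end{gathered}
\end{equation}
Let $x_1u+x_2v=1$. Then $F=\eta(1+x_1u-\gamma x_1z)$. Put $\tilde F=\eta\bigl(1+x_1u+\gamma x_1(1+z)\bigr)$. Direct substitution gives
\begin{equation}\label{conj}
\begin{aligned}
\tilde F&=\eta-1+\eta\gamma x_1+(1+\eta)(1+2\eta)x_1c_1(u)+(1+\eta)x_2c_2(v),\\
F\tilde F&=\eta^2\bigl[(1+x_1u)^2+\gamma x_1\bigr].
\end{aligned}
\end{equation}
By (\ref{model2}), the first line says that $G=\Lambda\tilde F$, and the second says that $P=\Lambda F\tilde F$. So (\ref{main}) holds, and clearly $q_1,q_2\le0$. It remains to substitute $t=e^{-s}$ in (\ref{value}). \quad$\Box$
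\medskip

For the converse we first determine the functions $\k_i$. The idea is to expand (\ref{main}) near a coordinate axis and to use the fact that its left side is quadratic in $n$.
\medskip

{\bf Lemma.} {\it If (T) holds, then $J_i=(0,\infty)$ for every $i$, and each index $i$ is of one of three types, with constants depending on $i$:

\emph{(a)} $\k_i(u)=\theta u$ and $c_i(u)=u/(1+\theta)$, where $\theta>0$;

\emph{(b)} $\k_i(u)=\alpha u^2+\theta u$, where $\alpha>0$ and $\theta\ge0$, and $c_i(u)\sim\alpha^{-1}\log u$ as $u\to\infty$;

\emph{(c)} $\k_i$ and $c_i$ are given by the formulas (\ref{parabola}), where $\eta,\gamma>0$.

In particular, $\k_i$ and $c_i$ are real analytic on $(0,\infty)$.
}
\medskip

{\it Proof.} \ Let $i=1$. By Theorem 1(i), the sets $J_1,J_2$ are unbounded, and $c_1'=0$ outside $J_1$. We use (\ref{main}) with $x=(x_1,x_2,0,\dots,0)$ and $n=(u,v,0,\dots,0)$. It reads
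\begin{equation}\label{solve}
x_1\k_1(u)=P/G-x_2\k_2(v),\qquad v=(1-x_1u)/x_2 .
\end{equation}

{\it Step 1: $\k_j$ and $c_j$ are smooth on $J_j$ for $j=1,2$.} Suppose that $c_1,c_2$ are of class $C^k$ on $J_1,J_2$; this is true for $k=1$. Fix $u_0\in J_1$ and $x_1\in(0,1/u_0)$. Choose a small interval of values of $x_2$ on which $v\in J_2$ for all $u$ near $u_0$. Integrate (\ref{solve}) in $x_2$ against a smooth probability density supported in this interval.

The integral of $P/G$ is of class $C^k$ in $u$, since $S(x)$ and $q(x)$ do not depend on $u$. The integral of the last term is smooth in $u$, as one sees by taking $v$ as the variable of integration. So $\k_1\in C^k$, and by symmetry $\k_2\in C^k$. Now (\ref{ode}) gives $c_1,c_2\in C^{k+1}$, and induction completes the step.
\smallskip

Write $c=c_1$, $\k=\k_1$ and $J=J_1$. Let $\Q$ be the space of restrictions to $J$ of polynomials of degree at most two. Interpolation at three points shows that $\Q$ is closed under pointwise limits.

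Suppose first that $c\in\Q$. Since $0<c(u)<u$ and $J$ is unbounded, the polynomial has degree at most one. So $c'$ is a positive constant on $J$. By continuity of $c'$, the set $J$ is then closed as well as open in $(0,\infty)$. Hence $J=(0,\infty)$, and $0<c(u)<u$ gives type (a). For the rest of the proof let $c\notin\Q$.
\smallskip

{\it Step 2: first order near the axis.} Fix $y$ with $1/y\in J_2$ and take $(x_1,x_2)=(\e,y)$. Put
$$
f(t)=y\,\k_2\Bigl(\frac{1-t}y\Bigr),\qquad \bar f(t)=c_2\Bigl(\frac{1-t}y\Bigr)-c_2\Bigl(\frac1y\Bigr),
$$
$$
\beta_\e=q_1(x)/\e,\qquad r_\e=q_2(x),\qquad G_\e=\r-r_\e c_2(1/y).
$$
The functions $f,\bar f$ are smooth near zero, with $f(0)>0$ and $\bar f(0)=0$. As $\e\to0$ we have $r_\e\to r_0$ and $G_\e\to G_0$. Moreover $G_0>0$, by (\ref{main}) at $x=ye_2$. The right side of (\ref{main}) equals
$$
\bigl(\e\k(u)+f(\e u)\bigr)\bigl(G_\e-r_\e\bar f(\e u)-\e\beta_\e c(u)\bigr).
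$$
The left side is a polynomial in $u$ of degree at most two. So is $f(\e u)(G_\e-r_\e\bar f(\e u))$, up to an error $O(\e^3)$. Hence there are $\pi_\e\in\Q$ such that, for each fixed $u\in J$,
\begin{equation}\label{expand}
G_\e\k-r_\e\bar f(\e u)\,\k-\beta_\e\,c\,\bigl(f(\e u)+\e\k\bigr)=\pi_\e(u)+O(\e^2).
\end{equation}

If $|\beta_\e|\to\infty$ along a sequence $\e\to0$, division by $\beta_\e$ would give $c\in\Q$. So we may pass to a sequence along which $\beta_\e\to\beta\in\R$. In the limit,
\begin{equation}\label{first}
\k=\mu c+\pi\ \mbox{ on }J,\qquad \mu=\beta f(0)/G_0,\quad\pi\in\Q .
\end{equation}
Thus $\k$ is bounded on bounded subsets of $J$. By (\ref{ode}), $c'$ cannot tend to zero at a boundary point of $J$ in $(0,\infty)$. Therefore $J=(0,\infty)$.

Now use (\ref{solve}) with $(x_1,x_2)=(1,y)$. It holds for small $u>0$ and also for $u=0$, and its right side is continuous at $u=0$. Hence $\k(0+)=0$, and $\pi(u)=\alpha u^2+\theta u$. Since $\k>0$ and $0<c<u$, we have $\alpha\ge0$.
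\smallskip

{\it Step 3: second order.} Insert (\ref{first}) in the first term of (\ref{expand}) and divide by $\e$. With $\beta_\e'=(G_\e\mu-\beta_\e f(0))/\e$, we find that
$$
\beta_\e'\,c-r_0\bar f'(0)\,u\k-\beta c\,\bigl(f'(0)u+\k\bigr)
$$
differs from an element of $\Q$ by a function tending to zero pointwise. As before, $\beta_\e'$ is bounded because $c\notin\Q$. Pass to the limit along a subsequence and use (\ref{first}) again. This gives
\begin{equation}\label{second}
\beta\mu\,c^2+R_1(u)\,c+R_0(u)=0,\qquad u>0,
\end{equation}
with polynomials $R_0,R_1$. If $\mu\ne0$, then $\beta\mu\ne0$. If $\alpha=0$, then $\deg R_1\le1$ and $\deg R_0\le2$.
\smallskip

{\it Step 4: the case $\alpha>0$.} Here $\k\sim\alpha u^2$ at infinity. By (\ref{ode}), $c'=O(1/u)$, so $c=O(\log u)$. Using (\ref{ode}) again, we get $c\sim\alpha^{-1}\log u$. If $\mu\ne0$, the nonzero terms of (\ref{second}) have pairwise different orders of growth, namely $\log^2u$, $u^j\log u$ and $u^k$. This is impossible, so $\mu=0$. Positivity of $\k$ near zero gives $\theta\ge0$. This is type (b).
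\smallskip

{\it Step 5: the case $\alpha=0$.} Now $0<\k(u)\le Cu$. A positive solution of $\dot u=\k(u)$ therefore exists for all real $t$ and runs over $(0,\infty)$. The pair $(u(t),c(u(t)))$ solves the linear system
$$
\dot u=\theta u+\mu c,\qquad \dot c=u-c,
$$
and tends to zero as $t\to-\infty$. It does not lie on a line, so its time shifts span all solutions of the system. Hence both eigenvalues have positive real part. They are real, because $u(t)>0$ for all $t$. Also $\mu\ne0$, since otherwise $-1$ would be an eigenvalue. By (\ref{second}), the trajectory lies on a conic.

In suitable linear coordinates the trajectory is $(e^{\eta t},te^{\eta t})$ or $(e^{\eta t},e^{\eta't})$, with $0<\eta<\eta'$. The six monomials of degree at most two are linearly independent along it, except in the second case with $\eta'=2\eta$. Thus
$$
u=Ae^{\eta t}+Be^{2\eta t},\qquad c=\frac{Ae^{\eta t}}{1+\eta}+\frac{Be^{2\eta t}}{1+2\eta}.
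$$
Here $A,B\ne0$ because $c$ is not linear, and then $A,B>0$ because $u>0$. With $z=(B/A)e^{\eta t}$ and $\gamma=A^2/B$ we obtain type (c).

In all three types $\k$ is analytic on $(0,\infty)$, and then so is $c$, by (\ref{ode}). \quad$\Box$
\medskip

{\it Proof of Theorem 2.} \ Sufficiency is contained in Theorem 3. Assume (T). By continuity, it suffices to find the coefficients for $x\in(0,\infty)^d$. For such $x$ let $\Pi=\{n\in\R^d:\ n\cdot x=1\}$, and let $\Pi^+$ be the part of $\Pi$ where all $n_i>0$. By Theorem 1(i) and the Lemma, $P=FG$ on $\Pi^+$. By (A2), $P$ is a positive polynomial on $\Pi$ whose quadratic part has rank $d-1$.

If all indices were of type (a), then $F$ and $G$ would be affine, and $P$ would have a zero on $\Pi$. Two cases remain.
\smallskip

{\it Case 1: no index is of type (c), and some index, say $1$, is of type (b).} Write $\k_i(u)=\alpha_iu^2+\theta_iu$. The zeros of $\k_i$ are real and nonpositive. Since (\ref{ode}) is a linear equation, $c_i$ continues analytically along every path in the complex plane that avoids these zeros.

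Fix $x$, an index $j\ge2$ and a point of $\Pi^+$. Vary $u=n_1$ and $v=n_j$ in $\Pi$, keeping the other coordinates fixed. Then $x_1u+x_jv$ is a positive constant, and $F$ is a polynomial in $u$ of degree exactly two. If $\k_1(u)=0$, then $u\le0$, so $v>0$ and $F>0$. In the same way, $F>0$ if $\k_j(v)=0$.

Therefore $G$ continues analytically to each complex root of $F$, and the identity $P=FG$ persists. So $F$ divides $P$. Both have degree two, and hence $G$ does not depend on $u$. Differentiation gives
\begin{equation}\label{qq}
\frac{q_1(x)}{x_1}\,c_1'(n_1)=\frac{q_j(x)}{x_j}\,c_j'(n_j)\qquad\mbox{on }\Pi^+ .
\end{equation}

Suppose that $q_1(x)\ne0$. Logarithmic differentiation of (\ref{qq}) along the same line gives
$$
x_j\,(\log c_1')'(n_1)+x_1\,(\log c_j')'(n_j)=0 .
$$
Keep $n$ fixed and move $(x_1,x_j)$ slightly, preserving $n\cdot x=1$. The relation remains true, while the ratio $x_1/x_j$ changes. Hence $c_1''(n_1)=0$. This holds on an interval of values of $n_1$, so $c_1$ is affine by analyticity. That contradicts its logarithmic growth. Thus $q_1=0$, and (\ref{qq}) gives $q_j=0$ for all $j$.

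So $a(x)=\r x$ and $P=\r F$. A quadratic form is determined by its values on $\Pi^+$, and therefore
$$
n^{\top}S(x)n=2\r\sum_i\alpha_ix_in_i^2+2\r\,(n\cdot x)\sum_i\theta_ix_in_i,\qquad n\in\R^d .
$$
Take $x=(R,\dots,R)$, divide by $R^2$ and let $R\to\infty$. We get $(\sum_in_i)(\sum_i\theta_in_i)\ge0$ for all $n$, which forces $\theta_1=\dots=\theta_d$. This is (\ref{model1}), with $\s_i^2=2\r\alpha_i$ and $\s_0^2=2\r\theta_1$. Since $S(x)$ has rank $d$, at most one of these $d+1$ constants is zero.
\smallskip

{\it Case 2: some index, say $1$, is of type (c).} Put $u=n_1$ and $\xi=z+\frac12$, so that $u=\gamma(\xi^2-\frac14)$. Fix $x$ and define
$$
\delta=\eta\gamma x_1,\qquad \Lambda=-\frac{q_1(x)}{(1+\eta)(1+2\eta)x_1}.
$$
By (\ref{parabola}), $F=F_*-\delta\xi$ and $G=G_*+\Lambda\delta\xi$, where
$$
F_*=\eta x_1(2u+\gamma/2)+\sum_{j\ge2}x_j\k_j(n_j)
$$
and $G_*$ is an affine function of $u$ and of $c_j(n_j)$, $j\ge2$.

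Starting from a point of $\Pi^+$, vary only $n_1$ and $n_2$, with $\xi$ as the parameter. Then $n_2$ is an even function of $\xi$, and it is positive on an interval $|\xi|<\xi_0$ with $\xi_0>\frac12$. On this interval $P$, $F_*$ and $G_*$ are even analytic functions of $\xi$. The identity
$$
P=(F_*-\delta\xi)(G_*+\Lambda\delta\xi)
$$
holds for $\frac12<\xi<\xi_0$, and hence on the whole interval. Its odd part gives $G_*=\Lambda F_*$. Thus, on $\Pi^+$,
\begin{equation}\label{norm}
G=\Lambda(F_*+\delta\xi),\qquad P=\Lambda\bigl[F_*^2-\eta^2\gamma x_1^2(u+\gamma/4)\bigr].
\end{equation}
Since $G$, $F_*$ and $\xi$ are positive there, $\Lambda>0$.

By (\ref{norm}), $F_*^2$ is a polynomial of degree at most two on $\Pi^+$. Let $j\ge2$ and vary only $n_1$ and $n_j$. If $j$ were of type (b), then $F_*^2$ would have degree four in $n_j$. If $j$ were of type (c), with constants $\eta_j,\gamma_j$, then
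$$
F_*=R(n_j)-\eta_j\gamma_jx_j\sqrt{n_j/\gamma_j+1/4},
$$
where $R$ is affine and $R>F_*>0$. The square root would then be a rational function of $n_j$, which is false. So all $j\ge2$ are of type (a), and $F_*$ is affine. The second identity in (\ref{norm}) now holds on all of $\Pi$, and the quadratic part of its right side has rank at most one. Hence $d=2$.

Let $\k_2(v)=\theta v$, and use the coordinate $t=x_1(u+\gamma/4)$ on the line $\Pi$. Then
$$
P/\Lambda=(A+Bt)^2-Dt,\qquad A=\theta(1+\gamma x_1/4),\quad B=2\eta-\theta,\quad D=\eta^2\gamma x_1 .
$$
This quadratic has no real roots, so its discriminant $D(D-4AB)$ is negative. That is,
$$
\eta^2\gamma x_1<\theta(2\eta-\theta)(4+\gamma x_1)\qquad\mbox{for all }x_1>0 .
$$
Letting $x_1\to\infty$ gives $(\theta-\eta)^2\le0$, so $\theta=\eta$.

The functions $\k_i,c_i$ are now those in the proof of Theorem 3(ii), and $F_*+\delta\xi=\tilde F$. The identities (\ref{conj}) are valid for every $\eta>0$. The functions $1$, $c_1(n_1)$, $c_2(n_2)$ are linearly independent on $\Pi^+$. Comparing coefficients in $G=\Lambda\tilde F$, we get
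$$
\r=\Lambda(\eta-1+\eta\gamma x_1),\qquad q_2(x)=-(1+\eta)\Lambda x_2 .
$$
Since $\Lambda>0$ for all $x_1>0$, we have $\eta\ge1$. Since $q_2$ stays bounded as $x_1\to0$, in fact $\eta>1$. Together with the definition of $\Lambda$, this gives the drift in (\ref{model2}). Finally, $P=\Lambda F\tilde F$ and (\ref{conj}) give the covariance in (\ref{model2}). \quad$\Box$
\medskip

{\bf Corollary.} {\it Let the assumptions of Section 1 hold.

\emph{(i)} If $d\ge3$, or if $a_i(x)\le\r x_i$ for all $i$ and $x$, then (T) holds exactly in model (I).

\emph{(ii)} If the coordinates are independent one-dimensional diffusions, then (T) holds if and only if $a_i(x)=\r x_i$ and $S_{ii}(x)=\s_i^2x_i$, with constants $\s_i>0$.
}
\medskip

{\it Proof.} \ In model (II) we have $a_i(x)>\r x_i$ and $S_{12}(x)>0$ in the open orthant. In model (I), $S_{12}$ vanishes identically only if $\s_0=0$. \quad$\Box$\\

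{\bf 5. Examples.} \quad We write out the solution for independent assets and compare it with the lognormal case.
\medskip

{\bf Example 1} (independent square-root assets). Let $\s_0=0$ in model (I), and let all $w_i>0$. Put $E_1(z)=\int_z^\infty e^{-s}s^{-1}ds$ and $z_i=2\r p_i/\s_i^2$. Equation (\ref{roots}) becomes
$$
e^{z_i}E_1(z_i)=\frac{\s_i^2w_i}{2\r}.
$$
The number $p_i$ is the exercise level of the put on $w_iX^i$ alone. The stopping set for the basket is the simplex with vertices $0,p_1e_1,\dots,p_de_d$. For $x$ outside it, let $T>0$ be the root of
\begin{equation}\label{confocal}
\sum_{i=1}^d\frac{x_i}{p_i+\s_i^2T/2}=1 .
\end{equation}
Then (\ref{value1}) gives
$$
U_w(x)=e^{-\r T}-\sum_{i=1}^d\frac{2\r x_i}{\s_i^2}\,e^{z_i}E_1(z_i+\r T).
$$
So evaluating the solution of this $d$-dimensional free-boundary problem takes $d+1$ monotone scalar equations. In the variables $y_i=\sqrt{2x_i}/\s_i$, the surfaces (\ref{confocal}) are confocal ellipsoids. This is the connection mentioned in Section 2.

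Suppose that the numbers $\s_i^2w_i$ are not all equal. Then neither are the $z_i$. The squared volatility of $n\cdot X$ is $2\r\sum_in_iX^i/z_i$, which is not a function of $n\cdot X$. Thus the optimal rule is a threshold for an index that has no autonomous dynamics. Moreover,
$$
\frac{w_i}{n_i}=\int_0^\infty \frac{z_i}{z_i+s}\,e^{-s}\,ds
$$
is strictly increasing in $z_i$. So $n$ is not proportional to $w$, and the exercise boundary is not a level set of the payoff.
\medskip

{\bf Example 2} (geometric Brownian motions). Let $X$ be a geometric Brownian motion with arbitrary drifts and a non-singular covariance matrix. Suppose that some $\t_n$ is optimal, from all $x\in\I$, for one basket with all $w_i>0$. By rescaling the coordinates, the same is then true for every such basket. When all $n_i>0$, the proof of Theorem 1(i) needs only these baskets, so (\ref{main}) holds on $\Pi^+$.

Here the $\varphi_i$ are powers, so $c_i$ and $\k_i$ are linear. Equation (\ref{main}) would express a positive definite quadratic form as a product of two real linear forms, which is impossible. This agrees with the negative conclusions of \cite{CI,NR}.
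\medskip

{\bf Remark.} Theorem 2 concerns all baskets at once. For a process without scale invariance, it does not exclude a linear threshold for a particular basket. It also does not cover processes whose coordinates can leave zero, since (A1) is what allows the thresholds to be read off on the axes.

\end{document}
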